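# THE ORDER OF DECISION MAKING IN DOUBLE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## — WHICH SCHEDULES OF PRIMAL AND DUAL ITERATIONS CONVERGE —

**Résumé.** — *Dans la double décomposition de Pigot et Kronsjö, on peut appeler le maître primal, le maître dual, ou les deux à la fois. On détermine tous les ordres d'appel, fixés à l'avance, qui assurent la convergence. On suppose les maîtres résolus exactement, les domaines des variables de liaison et des prix bornés, et le sous-problème toujours résoluble.*

*Un ordre converge pour tout programme de ce type à données réelles si et seulement s'il contient une infinité d'itérations simultanées, ou des séries finies arbitrairement longues d'itérations d'un même sens. Toute alternance périodique des deux sens échoue sur un programme à données rationnelles, bien que chaque itération améliore strictement le maître appelé. Un ordre tiré à pile ou face converge presque sûrement.*

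The double decomposition method of Pigot (¹), as generalized by Kronsjö (²), solves a linear programme by means of a primal master which sets prices, a dual master which sets quantities, and a common subproblem. The masters may be served together or in turn. Kronsjö's convergence theorem permits any alternation in which a master is entered only when it can be improved. The question asked here is: **for which orders of service do the two bounds really converge to the optimal value?**

We give the complete answer for orders fixed in advance. The masters are assumed to be solved to optimality, the prices and joining activities to range over bounded sets, and the subproblem to be always solvable. An order converges on every such programme with real data if and only if it serves both masters simultaneously infinitely often, or serves one master alone for arbitrarily long finite stages.

Kronsjö's theorem is therefore incorrect, even when read as a statement about limits. In the Appendix the masters are served alternately on a programme with two joining activities and two joining constraints. Every iteration is a strict improvement and there are no ties. The optimal value is $0$, but the bounds tend to $+1$ and $-1$. No other fixed ratio of primal to dual iterations is safe either, whereas tossing a coin gives convergence with probability one.

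The proof rests on four observations:

i) the improvements offered to the two masters add up to the gap between the bounds, so one master is always offered at least half of it (the identity is Kronsjö's);

ii) if such large offers are accepted infinitely often, the gap tends to zero;

iii) a common subproblem may be assembled from prescribed bilinear pieces;

iv) the order of service may be stored in the digits of a number which the masters pass to each other, so that the large offer eventually always goes to the master *not* being served.

The closest earlier work on the order of service is Kronsjö's own. In cross decomposition (³), a different method for programmes of this structure, tests decide when a master is called. Cox (⁴) replaces the two masters by one saddle-point algorithm. When there is no subproblem, the simultaneous process is essentially the Range of Skill algorithm for zero-sum games (⁵). The separation argument behind ii) is standard, and appears in (⁵) and in Kelley's work (⁶). Observation iii) is in the spirit of convex interpolation (⁷), and the digit coding in iv) is borrowed from analogue computation (⁸). Powell (⁹) showed that a cyclic order can defeat coordinate search. I know of no earlier characterization of the convergent orders for double decomposition.

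(¹) D. PIGOT, Double décomposition d'un programme linéaire, *Actes de la 3e Conférence Internationale de Recherche Opérationnelle*, Dunod, Paris, 1964, pp. 72-78 (cited after Kronsjö).
(²) T. O. M. KRONSJÖ, Centralization and decentralization of decision making, *R.I.R.O.*, 2, No. 10, 1968, pp. 73-113, section 3.
(³) T. J. VAN ROY, *Math. Programming*, 25, 1983, pp. 46-63; K. HOLMBERG, *Math. Programming*, 47, 1990, pp. 269-296.
(⁴) B. A. COX, arXiv:2003.01562, 2020.
(⁵) M. ZINKEVICH, M. BOWLING and N. BURCH, *Proc. AAAI*, 2007, pp. 788-793; T. D. HANSEN, P. B. MILTERSEN and T. B. SØRENSEN, On Range of Skill, *Proc. AAAI*, 2008.
(⁶) J. E. KELLEY, *J. SIAM*, 8, 1960, pp. 703-712.
(⁷) A. B. TAYLOR, J. M. HENDRICKX and F. GLINEUR, *Math. Programming*, 161, 2017, pp. 307-345.
(⁸) H. T. SIEGELMANN and E. D. SONTAG, *Theoret. Comput. Sci.*, 131, 1994, pp. 331-360.
(⁹) M. J. D. POWELL, *Math. Programming*, 4, 1973, pp. 193-201.

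## 0. THE PROBLEM

In Kronsjö's notation the programme is

$$\min_{x,y,z\ge0}\{Ax+By+Cz \mid Hx+Ky+Lz\ge P,\ \ Dy+Mz\ge Q,\ \ Nz\ge R\}.\tag{1}$$

The joining activities $z$ and the prices $s$ of the joining constraints range over

$$Z=\{z\ge0\mid Nz\ge R\},\qquad S=\{s\ge0\mid sH\le A\}.$$

The value of the *common subproblem*, with its constant terms included, is

$$\varphi(z,s)=Cz+s(P-Lz)+\min_{y\ge0}\{(B-sK)y\mid Dy\ge Q-Mz\}.\tag{2}$$

We call the programme *regular* if $Z$ and $S$ are non-empty and bounded and $\varphi$ is finite on $Z\times S$. Its optimal value is then $v=\min_Z\max_S\varphi=\max_S\min_Z\varphi$.

Basic optimal primal and dual solutions $y,u$ of the subproblem at $(z,s)$ give a *column* and a *row*, which we write as the affine functions

$$U(s')=By+Cz+s'(P-Ky-Lz),\qquad V(z')=sP+uQ+(C-sL-uM)z'.$$

They satisfy

$$U\ge\varphi(z,\cdot),\qquad V\le\varphi(\cdot,s),\qquad U(s)=V(z)=\varphi(z,s).\tag{3}$$

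In terms of their simplex multipliers, the primal and dual masters are

$$f=\max_{s\in S}\ \min_{\text{columns received}}U(s),\qquad h=\min_{z\in Z}\ \max_{\text{rows received}}V(z).$$

Thus $h\le v\le f$.

**The process.** It starts from a point $(z,s)\in Z\times S$ with empty masters, so that $f=+\infty$ and $h=-\infty$. Each iteration solves the subproblem at the current point and is of one of three kinds.

- **p** serves the primal master. If $\varphi(z,s)<f$, the column is added and the master is solved for new $s$ and $f$. Otherwise nothing changes.
- **d** serves the dual master. If $\varphi(z,s)>h$, the row is added and the master is solved for new $z$ and $h$. Otherwise nothing changes.
- **b** serves both masters in this way, from the same point.

A *schedule* is an infinite sequence of these three letters. A *stage* is a maximal block of consecutive **p**'s or of consecutive **d**'s. The process *converges* if the gap $G=f-h$ tends to zero. A schedule is *safe* if the process converges for every regular programme with real data, every starting point, and every choice among optimal solutions.

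**Theorem 1.** *A schedule is safe if and only if at least one of the following holds:*

a) *it contains infinitely many letters* **b**;

b) *it contains finite stages of arbitrarily great length.*

Sufficiency is proved in section 1 and necessity in section 3.

## 1. SCHEDULES WHICH CONVERGE

The improvements offered to the two masters satisfy

$$(f-\varphi)+(\varphi-h)=G.\tag{1}$$

Call an iteration *decisive* if $0<G<\infty$ and it serves a master whose offer is at least $G/2$. Let $\nu\ge1$ bound the number of components of $z$ and of $s$.

**Theorem 2.** *For a regular programme and $0<\varepsilon\le1$, the number of decisive iterations begun with $G>\varepsilon$ is $O(\varepsilon^{-\nu})$. The constant depends only on the programme.*

**Proof.** The basic solutions $y$ are given by finitely many affine functions of $z$, and the basic solutions $u$ by finitely many affine functions of $s$. Hence all columns and rows have a common Lipschitz constant $\Lambda$, and the finite values of $G$ have a common bound.

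Fix $\gamma>0$. Consider two iterations which are decisive for the primal master and begin with $\gamma<G\le4\gamma/3$. Let them begin with $s,f,G$ and, later, with $s',f',G'$. The column $U$ added at the first satisfies

$$U(s)\le f-G/2,\qquad U(s')\ge f'.$$

Since $h$ never decreases, $f-f'\le G-G'\le\gamma/3$. Therefore $U(s')-U(s)\ge\gamma/6$, and $|s'-s|\ge\gamma/(6\Lambda)$.

As $S$ is bounded, there are $O(\gamma^{-\nu})$ such iterations. The same holds for the dual master. Summing over $\gamma=\varepsilon(4/3)^j$, $j\ge0$, gives the result. ∎

**Proof of sufficiency in Theorem 1.** Under a) or b) both masters are served, so $G$ becomes finite. Suppose that the decreasing sequence $G$ has a positive limit. By Theorem 2 there are only finitely many decisive iterations.

*Case a).* By (1), every iteration **b** begun with finite $G$ is decisive. This is a contradiction.

*Case b).* Let $J$ bound the number of bases of the subproblem and of its dual. During a stage of **p**'s the point $z$ is fixed, and a column once received is never accepted again. A stage longer than $J$ thus contains an iteration with $\varphi\ge f$. Nothing changes from then until the end of the stage. The next iteration serves the dual master with $\varphi-h\ge G$, and is decisive if $G$ is finite.

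Stages of **d**'s are treated in the same way. There are infinitely many finite stages longer than $J$, which is again a contradiction. ∎

## 2. A COMMON SUBPROBLEM WITH PRESCRIBED COLUMNS AND ROWS

**Theorem 3.** *Let $Z,S$ be non-empty polytopes in non-negative orthants. Let finitely many triples $(\varphi_n,Z_n,S_n)$ be given, where $\varphi_n(z,s)$ is affine in each argument and $Z_n,S_n$ are polytopes, not necessarily contained in $Z,S$. Suppose that*

$$\varphi_n\ge\varphi_{n'}\quad\text{on }Z_n\times S_{n'}\qquad\text{for all }n,n'.\tag{1}$$

*Then there is a regular programme with the given $Z,S$ and the following property. At a point $(z,s)$ interior to $Z_n\times S_n$, all optimal solutions of the subproblem give the column $\varphi_n(z,\cdot)$ and the row $\varphi_n(\cdot,s)$. If the given data are rational, so is the programme.*

**Proof.** For each $n$ and each vertex $z^\alpha$ of $Z_n$, introduce an activity $y_\alpha$ with cost $\kappa_\alpha(s)=\varphi_n(z^\alpha,s)$. For each vertex $z^\alpha$ of $Z$, introduce a further activity whose cost $\kappa_\alpha$ is a constant exceeding every $\varphi_n$ on $Z\times S_n$. Put

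$$\varphi(z,s)=\min_{y\ge0}\Big\{\sum_\alpha\kappa_\alpha(s)y_\alpha\ \Big|\ \sum_\alpha y_\alpha=1,\ \ \sum_\alpha y_\alpha z^\alpha=z\Big\}.$$

With each equation written as two inequalities, this has the form 0-(2) with $C,L,P$ equal to zero. It is finite on $Z\times S$.

Let $(z,s)\in Z_n\times S_n$. Using only the vertices of $Z_n$ gives $\varphi\le\varphi_n$. By (1), every activity satisfies $\kappa_\alpha(s)\ge\varphi_n(z^\alpha,s)$, which gives $\varphi\ge\varphi_n$. So $\varphi=\varphi_n$ on $Z_n\times S_n$.

At an interior point, 0-(3) shows that the affine function $U-\varphi_n(z,\cdot)$ is non-negative near $s$ and zero at $s$. It therefore vanishes identically. The row is treated in the same way. ∎

## 3. A PROGRAMME WHICH DEFEATS A GIVEN SCHEDULE WITH STAGES OF BOUNDED LENGTH

**Theorem 4.** *Let a schedule contain finitely many letters* **b***, and let all its stages have length at most $\ell$. Then there are a regular programme and a starting point such that:*

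i) *every iteration strictly improves each master which it serves;*

ii) *the multipliers $s$ and $z$ returned by the masters are unique, and the columns and rows do not depend on which optimal subproblem solutions are used;*

iii) *$f$ decreases to $1$ and $h$ increases to $-1$.*

*If the schedule is eventually periodic, all the data may be taken rational.*

**Proof.** We plan a sequence of multipliers, columns and rows, and check that the masters follow the plan. We then obtain the subproblem from Theorem 3.

### The constants

Number the iterations $n=1,2,\dots$ Put $\rho=1-1/(28\ell)$, so that $\rho^{7\ell}\ge3/4$. Choose a multiple $m$ of $6\ell$ such that $\rho^{m/2}\le1/4$ and no **b** occurs after iteration $m-8\ell$. Then $m/2>7\ell$. Put

$$\beta_l=1\quad(0\le l\le m/2),\qquad \beta_l=1+1/l\quad(l>m/2).$$

Then

$$\beta_l\rho^l\le\rho\quad(l\ge1),\qquad \beta_l\rho^l\le\tfrac12\quad(l>m/2).\tag{1}$$

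A small rational $\delta>0$ is chosen last. Constants in $O(\delta)$ do not depend on $n$.

### The coding of the schedule

Let $c_n=1$ if the $n$th letter is **d**, and $c_n=0$ otherwise. Put

$$\theta_n=\sum_{l\ge0}c_{n+l}4^{-l-1},\qquad X_n=(\rho^n,\rho^n\theta_n),\qquad g_n=(c_n,\dots,c_{n+2m-1}).$$

We have $0\le\theta_n\le1/3$ and $\theta_{n+1}=4\theta_n-c_n$. Hence, for $n\le k<n+2m$, the vector $X_k$ is a linear function of $X_n$ whose coefficients depend only on $g_n$ and $k-n$.

For $g=(g^0,\dots,g^{2m-1})\in\{0,1\}^{2m}$, put $[g]=\sum_l g^l4^{-l-1}$ and define the linear form

$$q_g(\xi)=2[g]\,\xi_2-[g]^2\xi_1.$$

Then $q_g(X_n)=\rho^n\big(\theta_n^2-(\theta_n-[g])^2\big)$. The numbers $[g]$ are distinct multiples of $4^{-2m}$, and $0\le\theta_n-[g_n]\le4^{-2m}/3$. Also $g_n\ne0$ for $n\ge m$. Consequently, for $n\ge m$,

$$q_{g_n}(X_n)>q_g(X_n)\quad(g\ne g_n),\qquad\text{and in particular}\quad q_{g_n}(X_n)>0.\tag{2}$$

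### The planned multipliers

There are finitely many *types* $\tau$, each with a residue modulo $m$.

- The *initial* types are $0,\dots,m-1$. Each is its own residue.
- The *recurrent* types are the pairs of a residue and a word $g\in\{0,1\}^{2m}$.

A point $\omega=(\lambda,\xi)$ has one coordinate $\lambda_\tau$ for each type, and two further coordinates $\xi_1,\xi_2$. Take

$$Z=S=\Omega=\Big\{\lambda\ge0,\ \ \sum_\tau\lambda_\tau=1,\ \ 0\le\xi_1,\xi_2\le\sum_{\tau\text{ recurrent}}\lambda_\tau\Big\}.$$

With $e_\tau$ denoting unit vectors, put

$$\begin{aligned}&\tau_n=n,&&\omega_n=(e_{\tau_n},0)&&(0\le n<m),\\&\tau_n=(n\bmod m,\ g_n),&&\omega_n=(e_{\tau_n},X_n)&&(n\ge m).\end{aligned}$$

The plan is to start from $z=s=\omega_0$, and to have each master served at iteration $n$ return $\omega_n$.

Iteration $n$ then begins at $(z,s)=(\omega_i,\omega_j)$. Here $i$ and $j$ are the last earlier iterations serving the dual and the primal master respectively, or $0$ if there is none. We have

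$$\max(i,j)=n-1,\qquad |i-j|\le\ell.\tag{3}$$

The *source* of iteration $n$ is $i$ for the letter **p**, $j$ for the letter **d**, and $n-1$ for the letter **b**. It is at least $n-\ell$.

### The planned columns and rows

Let $r_n$ be $(1,0)$, $(0,1)$ or $(-1,-1)$ according as $\lfloor\text{source}/(2\ell)\rfloor$ is $0$, $1$ or $2$ modulo $3$. This vector depends only on the residue of the source modulo $m$.

Let $k_n(\tau)$ be the least integer $k\ge n$ with the residue of $\tau$. If $\tau$ is recurrent we require also $k\ge m$. Writing $k=k_n(\tau)$, define

$$a_n(\tau)=\begin{cases}\beta_{k-n}\rho^k&\tau\text{ initial},\\ \beta_{k-n}\rho^k+\delta\big(q_g(X_k)-r_n\cdot X_k\big)&\tau\text{ recurrent with word }g,\end{cases}$$

$$F_n(\lambda,\xi)=1+\sum_\tau\lambda_\tau a_n(\tau)+\delta\,r_n\cdot\xi.$$

Thus $a_n(\tau)=(\beta_{k-n}+O(\delta))\rho^k$. Put $v_n=F_n(\omega_n)$, so that

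$$v_n=1+\rho^n\quad(n<m),\qquad v_n=1+\rho^n+\delta q_{g_n}(X_n)\quad(n\ge m).$$

For small $\delta$ the sequence $v_n$ decreases strictly to $1$.

At an iteration **p** the planned column is $F_n$. At an iteration **d** the planned row is $-F_n$. At an iteration **b** the planned column and row are $F_n^j$ and $-F_n^i$, where

$$F_n^j=F_n-F_n(\omega_j)\lambda_{\tau_j},$$

and likewise for $i$. We change the sign of the rows, so that each master maximizes over $\Omega$ the least of the functions it has received.

### The masters follow the plan

*Claim. For small $\delta$, a master which is served at iteration $n$, and has received the planned functions up to that iteration, has the unique maximizer $\omega_n$ and the value $v_n$.*

**The value at $\omega_n$.** Consider a function received at an iteration $n'\le n$. The term subtracted at an iteration **b** vanishes at $\omega_n$, so we need only evaluate $F_{n'}$. If $k_{n'}(\tau_n)=n$, then

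$$F_{n'}(\omega_n)=v_n+(\beta_{n-n'}-1)\rho^n\ge v_n,$$

with equality when $n-n'\le m/2$. Otherwise $k_{n'}(\tau_n)\le n-m$, and

$$F_{n'}(\omega_n)\ge1+(1-O(\delta))\rho^{n-m}>v_n.$$

The least of the functions at $\omega_n$ is therefore $v_n$.

**Optimality for $n<m$.** The newest function is at most $F_n$ on $\Omega$. Every vertex of $\Omega$ other than $\omega_n$ has $\lambda=e_\tau$ with $k_n(\tau)>n$. At such a vertex, (1) gives $F_n\le1+\rho^{n+1}+O(\delta)$. This is less than $v_n$ for small $\delta$, because $\rho^n>\rho^m$.

**Optimality for $n\ge m$.** Suppose that the letter is **p**; the case **d** is symmetric. After iteration $m-8\ell$, any $2\ell$ consecutive indices include the source of a stage of **p**'s. Apply this to the two blocks $[2\ell t,2\ell(t+1))$ immediately before the block containing the source of $n$.

We obtain iterations $n',n''$ with the letter **p**, lying strictly between $n-7\ell$ and $n$, such that $r_n,r_{n'},r_{n''}$ are distinct. These three vectors sum to zero. The average of $F_n,F_{n'},F_{n''}$ is therefore

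$$1+\sum_\tau\lambda_\tau\bar a(\tau),\qquad \bar a=\tfrac13(a_n+a_{n'}+a_{n''}).$$

Let $k=k_n(\tau)$. Each of $k_{n'}(\tau)$ and $k_{n''}(\tau)$ is $k$ or $k-m$. There are three cases.

*Case 1: $k=n$.* All three indices equal $n$, and all three factors $\beta$ equal $1$. Thus $\bar a(\tau)=\rho^n$ for the initial type, and $\bar a(\tau)=\rho^n+\delta q_g(X_n)$ for the recurrent type with word $g$. By (2), the largest of these values is $v_n-1$, attained only at $\tau_n$.

*Case 2: all three indices equal $k>n$.* Let $n^*$ be any of $n,n',n''$. If $k-n^*\le m/2$, then $\beta_{k-n^*}\rho^k\le\rho^{n+1}$. Otherwise (1) bounds this quantity by $\frac12\rho^{n^*}\le\frac23\rho^n$. Hence $\bar a(\tau)\le(\rho+O(\delta))\rho^n$.

*Case 3: one index equals $k-m$.* Then $k>n-7\ell+m$. Using (1) for the two older terms, and $\rho^m\le1/16$, we get

$$\bar a(\tau)\le\tfrac13\big(2\rho^m+2+O(\delta)\big)\rho^{n-7\ell}\le\big(\tfrac{17}{18}+O(\delta)\big)\rho^n.$$

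For small $\delta$ the average is thus at most $v_n$, with equality only if $\lambda=e_{\tau_n}$. At a maximizer all three functions must consequently equal $v_n$, and $\lambda=e_{\tau_n}$. There they have the values $v_n+\delta r_{n^*}\cdot(\xi-X_n)$, so $\xi=X_n$. The claim is proved.

### The pieces of the subproblem

Suppose that the source of iteration $n$ is at least $m$. Then every $a_n(\tau)$ is a linear function of $X_{\text{source}}$, since $\rho^k$ is the first coordinate of $X_k$ and $k_n(\tau)<\text{source}+2m$. Its coefficients depend only on $\tau$, the type of the source, and $n-\text{source}$.

Let $F_n(\omega\mid\omega')$ be $F_n(\omega)$ with $X_{\text{source}}$ replaced by the coordinates $\xi$ of $\omega'$. If the source is less than $m$, put simply $F_n(\omega\mid\omega')=F_n(\omega)$. Define

$$\varphi_n(z,s)=\begin{cases}F_n(s\mid z)-5\big(1-\lambda_{\tau_i}(z)\big)&\text{for the letter }\mathbf p,\\ -F_n(z\mid s)+5\big(1-\lambda_{\tau_j}(s)\big)&\text{for the letter }\mathbf d,\\ F_n^j(s)-F_n^i(z)&\text{for the letter }\mathbf b.\end{cases}$$

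These functions are affine in each argument. When the primal master is served, $\varphi_n(\omega_i,\cdot)$ is the planned column. When the dual master is served, $\varphi_n(\cdot,\omega_j)$ is the planned row.

Let $\Omega_\tau$ be the polytope defined by $\|\lambda-e_\tau\|_1\le\delta$ together with

$$|\xi_1|,|\xi_2|\le1\quad(\tau\text{ initial}),\qquad |\xi_2|\le\xi_1\le1\quad(\tau\text{ recurrent}).$$

Each $\omega_n$ is interior to $\Omega_{\tau_n}$. Put $Z_n=\Omega_{\tau_i}$ and $S_n=\Omega_{\tau_j}$. Only finitely many different triples $(\varphi_n,Z_n,S_n)$ occur.

### The pieces are compatible

We verify 2-(1). Let iterations $n$ and $n'$ begin at $(\omega_i,\omega_j)$ and $(\omega_{i'},\omega_{j'})$. Take $z\in\Omega_{\tau_i}$ and $s\in\Omega_{\tau_{j'}}$.

First set $\delta=0$. By (1), the values then lie in the following ranges.

| Letter | $\varphi_n$ if $\tau_j=\tau_{j'}$ | $\varphi_n$ otherwise | $\varphi_{n'}$ if $\tau_i=\tau_{i'}$ | $\varphi_{n'}$ otherwise |
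|---|---|---|---|---|
| **p** | $[1,2]$ | $[1,2]$ | $[1,2]$ | $\le-3$ |
| **b** | $0$ | $[1,2]$ | $0$ | $[-2,-1]$ |
| **d** | $[-2,-1]$ | $\ge3$ | $[-2,-1]$ | $[-2,-1]$ |

So $\varphi_n-\varphi_{n'}\ge1$ except in the four cases below. Outside these cases the difference stays positive for small $\delta$, since the triples are finite in number.

*Case A: both letters are* **b**, *with $\tau_i=\tau_{i'}$ and $\tau_j=\tau_{j'}$.* The types are initial, so $n=n'$ by (3).

*Case B: $n$ has the letter* **d** *and $n'$ the letter* **p**, *with $\tau_i=\tau_{i'}$ and $\tau_j=\tau_{j'}$.* This cannot occur. By (3), the residues of $\tau_i,\tau_j$ show which of them is $\tau_{n-1}$. That type determines $n$ if it is initial, and contains $c_n$ if it is recurrent. In either event it determines the letter.

*Case C: $n$ has the letter* **p** *or* **b**, *$n'$ has the letter* **p**, *and $\tau_i=\tau_{i'}$.*

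If this type is initial, then $i=i'$. If it is recurrent, then $n$ has the letter **p** and $g_i=g_{i'}$. Iteration $i'+(n-i)$ then has the letter **p**, the source $i'$, and the same $\varphi_n$ and $Z_n$ as iteration $n$. We may therefore assume $i=i'$, and also $n\ne n'$.

We show that, at $\delta=0$,

$$a_n(\tau_{j'})>a_{n'}(\tau_{j'}).\tag{4}$$

Note that $k_{n'}(\tau_{j'})=j'+m$.

- If $n<n'$, then $n\le j'<n+\ell$ and $k_n(\tau_{j'})=j'$. The left side of (4) is $\rho^{j'}$, and the right side is at most $2\rho^{j'+m}$.
- If $n>n'$, then $0<n-j'\le2\ell+1$, so $k_n(\tau_{j'})=j'+m$ also. We have $m/2<j'+m-n<j'+m-n'$, and $\beta$ is strictly decreasing in this range.

This proves (4). If $n$ has the letter **b**, then $j'<n'\le j$. The term subtracted in $F_n^j(s)$ thus vanishes at $\delta=0$, as does $F_n^i(z)$.

If $i<m$, the difference $\varphi_n-\varphi_{n'}$ at $\delta=0$ is therefore the positive constant given by (4). It stays positive for small $\delta$.

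If $i\ge m$, then $r_n=r_{n'}$ and the terms with the factor $5$ cancel. The difference is then a *homogeneous* linear function of $\xi(z)$. By (4), at $\delta=0$ it is a positive multiple of $\xi_1(z)$. Since $|\xi_2|\le\xi_1$ on $\Omega_{\tau_i}$, passing to $\delta>0$ changes it by $O(\delta)\,\xi_1(z)$. It therefore stays non-negative for small $\delta$.

*Case D: $n$ has the letter* **d**, *$n'$ has the letter* **d** *or* **b**, *and $\tau_j=\tau_{j'}$.* This is Case C after exchanging the two masters, exchanging $n$ and $n'$, and changing signs.

### Completion of the proof

Fix $\delta$ small enough for all the preceding requirements, and apply Theorem 3. Suppose that the process has followed the plan before iteration $n$. The subproblem then produces the planned column, row or both.

By the claim, adding the planned function lowers the value of the master strictly, to $v_n$ (with the sign convention for rows). At the master's previous maximizer this function must therefore be below the previous value, for otherwise that value would still be attained. So the column or row is accepted, and the master returns $\omega_n$.

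Statements i)-iii) follow by induction. If the schedule is eventually periodic, every $\theta_n$ is rational, and hence so are all the data. ∎

**Proof of necessity in Theorem 1.** Suppose that neither a) nor b) holds. If all stages are finite, Theorem 4 applies.

Otherwise the schedule ends in an infinite stage, say of **p**'s. Replace that stage by **pdpd**… and take the programme which Theorem 4 gives for the modified schedule. It has $v\ge-1$, and $h<-1$ when the replaced stage begins. Under the original schedule $h$ never changes again, so $G\ge v-h>0$ for ever. ∎

NOTE. Kronsjö extends the programme by artificial variables and upper bounds. If these penalties and bounds are large enough, the iterations in Theorem 4 and in the Appendix are unchanged. Once they exceed all basic primal and dual solutions of the subproblem over $Z\times S$, complementary slackness makes its artificial variables vanish. Moreover, the columns and rows have a common Lipschitz constant, so Hoffman's bound (¹⁰) shows that large penalties keep the multipliers in $S$ and $Z$.

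(¹⁰) A. J. HOFFMAN, *J. Res. Nat. Bur. Standards*, 49, 1952, pp. 263-265: the distance to a non-empty polyhedron is at most a constant times the violation of its defining inequalities.

## 4. SCHEDULES WHICH CANNOT BE FORESEEN

The programme of section 3 is constructed after the schedule is known, and its data may be irrational. Both features are unavoidable in general.

**Theorem 5.** *Consider a regular programme.*

i) *Let the letters be drawn at random so that, conditionally on the past, each master is served at each iteration with probability at least $\pi>0$. Then the process converges with probability one. For $0<\varepsilon\le1$, the expected number of iterations until $G\le\varepsilon$ is $O(\varepsilon^{-\nu}/\pi)$.*

ii) *Let the data and the starting point be rational, and let the masters and the subproblem be solved by a deterministic algorithm returning rational solutions. Then the process converges under every schedule which is not a computable sequence.*

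**Proof.** i) Both masters have been served after at most $2/\pi$ iterations on average. From then on, by 1-(1), each iteration begun with $G>\varepsilon$ is decisive with conditional probability at least $\pi$. The expected number of these iterations is thus at most $1/\pi$ times the bound of Theorem 2. As $G$ is decreasing and $\varepsilon$ is arbitrary, $G\to0$ with probability one.

ii) Suppose that the process does not converge. If one master is never served, the schedule is constant and hence computable. Otherwise Theorem 2 shows that, from some point on, no iteration is decisive. The letter must then be **p** when $\varphi>(f+h)/2$, and **d** when $\varphi<(f+h)/2$, and equality cannot occur. Given the finitely many earlier letters, the schedule can therefore be computed by running the process. ∎

## 5. CONCLUSIONS

In Dantzig-Wolfe or Benders decomposition, strict improvement suffices for convergence because the columns or rows come from a finite list. In double decomposition a column contains the current quantities and a row contains the current prices, so there is no such list. The two masters may then improve for ever while remaining apart.

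Simultaneous iteration is thus a safeguard as well as a way of saving time. On regular programmes, with the masters solved to optimality, each of the following rules gives convergence:

- serve both masters infinitely often from the same point;
- after initializing both, serve the master with the larger offer;
- transfer exactly when the master being served can no longer be improved;
- toss a coin, in which case convergence holds with probability one.

No fixed finite numbers of alternating primal and dual iterations give this guarantee.

These results concern convergence in the limit. They do not assert finite termination under safe schedules, nor that the failures persist when the data are perturbed.

## APPENDIX

## A NUMERICAL EXAMPLE WITH TWO JOINING ACTIVITIES AND TWO JOINING CONSTRAINTS

### 1. The Problem

Let

$$Z=\operatorname{conv}\{(1,0),(1,1),(-1,0),(-1,-\tfrac49)\},\qquad S=\operatorname{conv}\{(1,0),(1,\tfrac23),(-1,0),(-1,-\tfrac23)\},$$

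$$\varphi(z,s)=z_1s_1+z_2s_1+z_1s_2+|z_1|-|s_1|+55|z_2|-55|s_2|.$$

The last four terms are the value of the common subproblem

$$\min\{y_1+55y_2+s_1y_3+55s_2y_4\mid y_1\ge\pm z_1,\ \ y_2\ge\pm z_2,\ \ -1\le y_3,y_4\le1\}.$$

Translating the variables to make them non-negative puts the programme in the form 0-(1), with a variable fixed at $1$ carrying the constant term.

The origin is interior to $Z$ and to $S$, and $\varphi(0,s)<0<\varphi(z,0)$ for non-zero $z,s$. The optimal value is therefore $0$, and the optimal $z$ and $s$ are unique.

### 2. The Solution Process

Start from $z=(1,1)$ and $s=(1,\frac23)$, with the schedule **pdpd**… Put $t_n=(2/3)^n$, and let $\sigma_1,\sigma_2,\dots$ be the periodic sequence $-1,-1,+1,+1,\dots$

We show by induction that iteration $n$ returns $\sigma_n(1,t_n)$, and that the master served has the value $f=1+135t_n$ for odd $n$, and $h=-(1+135t_n)$ for even $n$.

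No coordinate of the current point is zero, so the subproblem has unique solutions. Substitution shows that the column for odd $n$, and minus the row for even $n$, is

$$F_n(\omega)=1+t_{n-1}(55-\sigma_n\omega_1)+54\sigma_n\omega_2.$$

For $n=1,2$ the assertion follows by comparing the four vertices.

For $n\ge3$ only $F_n$ and $F_{n-2}$ matter, because $F_{n^*-4}\ge F_{n^*}$ on $Z$ and $S$ for every $n^*\ge5$. Their sum is

$$2+55(t_{n-1}+t_{n-3})+(t_{n-3}-t_{n-1})\sigma_n\omega_1,$$

which is greatest exactly when $\omega_1=\sigma_n$. There the two functions are equal exactly when

$$108\,\sigma_n\omega_2=56t_{n-3}-54t_{n-1}=108\,t_n.$$

The point $\sigma_n(1,t_n)$ is feasible and is therefore the unique optimum. The value there is $1+54(t_{n-1}+t_n)=1+135t_n$, as asserted.

| Iteration | Master | New multipliers | $f$ | $h$ |
|---|---|---|---|---|
| 1 | primal | $s=(-1,-2/3)$ | $91$ | $-\infty$ |
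| 2 | dual | $z=(-1,-4/9)$ | $91$ | $-61$ |
| 3 | primal | $s=(1,8/27)$ | $41$ | $-61$ |
| 4 | dual | $z=(1,16/81)$ | $41$ | $-83/3$ |
| limit | | | $1$ | $-1$ |

For $n\ge2$ the subproblem value at iteration $n$ is $\pm(1-\frac{50}{3}t_{n-2})$, so $h<\varphi<f$ at every iteration. Each master is thus entered with a strictly improving column or row, none of Kronsjö's compulsory transfers is triggered, and all problems are solved exactly. Conditions i)-iv) of his theorem hold throughout, and yet neither bound approaches the optimal value.
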